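# A Short Convergence Proof for CKKS-Based Parameter Identification of Multi-Participant ARX Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the algorithm of Chen, Zhang and Wang for identifying a multi-participant autoregressive system with exogenous input (ARX system) from data encrypted with the Cheon–Kim–Kim–Song (CKKS) cryptosystem. Their convergence theorem gives a mean square error of order $(K+1)^{-p_1}$ after $K+1$ iterations with a step-size of that order. A short proof is given in the idealized plaintext model of the original work. It applies to stable systems with bounded inputs, bounded zero-mean noise and cooperative excitation, when the scaling factor grows as a suitable power of $K$. The estimation error is compared, on each sample path, with an exponentially weighted average of the noise. The resulting inequality excludes overflow for large $K$ when read in $L^\infty$, and gives the rate when read in $L^2$. No covariance matrix is computed, and the admissible parameter range is enlarged. The error terms are derived from the CKKS operations. The differently scaled recursion displayed in the original work is also covered, under the zero-mean property used there.

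**Key words:** CKKS cryptosystem, system identification, stochastic approximation, mean square convergence.

## 1 Introduction

When several sensors observe ARX systems with a common parameter, a fusion center can estimate that parameter from their pooled data. Homomorphic encryption lets the center do so without reading the data. Tan et al. (2023) used a threshold Paillier cryptosystem for this purpose, and Adamek et al. (2024) used the CKKS cryptosystem of Cheon et al. (2017). Since CKKS arithmetic is approximate, an iterative estimator must control both the accumulated errors and the size of its plaintexts.

Chen et al. (2025) combined CKKS with proxy re-encryption in a stochastic gradient algorithm, and gave a security theorem and a convergence theorem. The latter takes up most of their proofs. One six-step argument excludes overflow. A second expands the squared error, conditions on two families of $\sigma$-algebras, and computes the covariance matrices of the encryption and quantization errors. Excitation is exploited separately in each argument.

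One difficulty is that the regressors depend on past noise, so the terms in the explicit solution of the error recursion are not orthogonal. The usual remedy is a drift estimate for the squared error, as in Srikant and Ying (2019) and its simplification by Mitra (2024). Another classical device averages the noise by an auxiliary recursion (Ljung, 1978; Tsitsiklis, 1994). Wainwright (2019) used it to obtain pathwise bounds for updates that are monotone and contractive at every step. Our argument adapts his comparison. A single identification step need not contract, so we use stability over an excitation window, which is standard in adaptive systems (Anderson et al., 1986) and also appears in Chen et al. (2025).

A second difficulty is that CKKS errors share the same keys, and independence assumptions about them can fail (Gao and Zheng, 2025). Ayli et al. (2026) analyze encrypted aggregation with zero-mean errors, but multiplication introduces key-switching errors that need not be centered. We combine two known observations: rescaling suppresses these errors (Kim et al., 2022), and a gradient bias enters the error floor quadratically (Ajalloeian and Stich, 2020).

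Under the assumptions and plaintext model of Section 3.3, this paper contributes the following.

- **One inequality gives both boundedness and the rate.** The error recursion is never squared, and excitation is used once. The only probabilistic estimate is the orthogonality of martingale differences.
- **Only the size and conditional mean of the errors are needed.** Both are derived from the sampling rules, with the keys held fixed.
- **The hypotheses are weaker.** For a step-size of order $K^{-p_1}$ and a scaling factor of order $K^{p_3}$, the conditions $\frac12<p_1<1$ and $3p_3\ge p_1$ become $0<p_1<1$ and $4p_3\ge p_1$. The upper bound on the step-size constant and the overflow condition are dropped.

Section 2 recalls the cryptosystem and the system. Section 3 states the results, including the security theorem for completeness. Section 4 gives an example and Section 5 concludes. No lemma of Chen et al. (2025) is used, and references to that paper follow its third version.

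*Notations.* $\|\cdot\|$ is the Euclidean or induced norm, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The symbol $\odot$ is the entrywise product, $\mathbf 1$ is the all-ones vector, and $\top$ is transposition without conjugation. Constants $C$ may change between occurrences, but do not depend on $k$, $K$ or the sample path. A quantity is $O(\delta)$ if its norm is almost surely at most $C\delta$.

## 2 Preliminaries and problem formulation

### 2.1 Preliminaries on the CKKS cryptosystem

Let $N$ be a power of two and $R=\mathbb Z[X]/(X^N+1)$. Elements of $R_{\mathfrak q}=R/\mathfrak qR$ are represented with coefficients in $[-\mathfrak q/2,\mathfrak q/2)$. Let $\Delta$ be the scaling factor and $\mathfrak p$ the auxiliary modulus. The quantizer $Q$ randomly rounds each coefficient to a neighboring integer, without bias.

- **Encoding.** $\mathsf{Dcd}(\mathsf m)\in\mathbb C^{N/2}$ lists the values of $\mathsf m/\Delta$ at one primitive $2N$-th root of unity from each conjugate pair. Its entries are called slots. On polynomials with real coefficients, $\mathsf{Dcd}$ is a real-linear bijection with
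$$\|\mathsf{Dcd}(\mathsf m)\|=\frac{\sqrt{N/2}}{\Delta}\|\mathsf m\|,\qquad \mathsf{Dcd}(\mathsf m\mathsf m'/\Delta)=\mathsf{Dcd}(\mathsf m)\odot\mathsf{Dcd}(\mathsf m'), \tag{1}$$
where $\|\mathsf m\|$ is the norm of the coefficient vector. A vector $v$ is encoded as $Q(\mathsf{Dcd}^{-1}(v))$. Rounding the entries of $\Delta v$ instead, as in Chen et al. (2025), changes nothing below.

- **Encryption.** The keys are $\mathsf{sk}=(1,\mathsf s)$ and $\mathsf{pk}=(-\mathsf{as}+\mathsf e,\mathsf a)$. Here $\mathsf a$ is uniform in $R_{\mathfrak q}$, and $\mathsf s$ is a uniform ternary polynomial of prescribed Hamming weight. A plaintext $\mathsf m$ is encrypted as $\mathsf{ct}=\mathsf v\cdot\mathsf{pk}+(\mathsf m+\mathsf e_1,\mathsf e_2)$, and decryption gives
$$\langle\mathsf{ct},\mathsf{sk}\rangle=\mathsf m+(\mathsf{ve}+\mathsf e_1+\mathsf e_2\mathsf s)\pmod{\mathfrak q}. \tag{2}$$
The coefficients of $\mathsf v$ are independent and equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Those of $\mathsf e,\mathsf e_1,\mathsf e_2$ are independent, with probabilities proportional to $e^{-j^2/(2\sigma^2)}$ on the integers $|j|\le\Gamma$.

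- **Key switching.** A switching key from $\mathsf s'$ satisfies $\langle\mathsf{swk},\mathsf{sk}\rangle=\mathfrak p\mathsf s'+\mathsf e^*\pmod{\mathfrak{pq}}$, where $\mathsf e^*$ is bounded in terms of $N$ and $\Gamma$. A term $\mathsf c\mathsf s'$ with $\mathsf c\in R_{\mathfrak q}$ is replaced by the ciphertext $Q(\mathfrak p^{-1}\mathsf c\cdot\mathsf{swk})$. If $\rho$ is the rounding error, this adds to the plaintext
$$\langle\rho,\mathsf{sk}\rangle+\mathfrak p^{-1}\mathsf c\,\mathsf e^*. \tag{3}$$

- **Rescaling.** The map $\mathsf{ct}\mapsto Q(\mathsf{ct}/\Delta)$ divides the plaintext by $\Delta$ and adds a rounding term $\langle\rho,\mathsf{sk}\rangle$.

The operation $\mathsf{Mult}$ multiplies two ciphertexts, switches the key from $\mathsf s^2$, and rescales. The inner product $\mathsf{Dot}$ applies $\mathsf{Mult}$ and sums the slot rotations of the result. Each rotation is a signed permutation of coefficients followed by a key switch. The re-encryption $\mathsf{ReEnc}$ is a key switch from one sensor's secret to another's.

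### 2.2 Multi-participant ARX system

Sensor $i\in\{1,\dots,n\}$ observes
$$y_{i,k+1}=\varphi_{i,k}^\top\theta+w_{i,k+1},\qquad k=0,\dots,K,$$
where $\theta=(a_1,\dots,a_p,b_1,\dots,b_q)^\top$ is unknown and
$$\varphi_{i,k}=(y_{i,k},\dots,y_{i,k-p+1},u_{i,k},\dots,u_{i,k-q+1})^\top .$$
Signals vanish at negative times. The fusion center must estimate $\theta$ from encrypted data. An adversary may eavesdrop, run polynomial-time quantum algorithms, and collude with the center and all sensors except one, denoted $i_0$.

## 3 Main results

### 3.1 Algorithm description

The algorithm uses a step-size $\alpha_K$ and CKKS parameters $\Delta_K,\mathfrak q_K,\mathfrak p_K$ that depend on the horizon $K$.

**Algorithm 1** (Chen et al., 2025).

1. Each sensor generates its keys. It sends encryptions $\mathsf{ct}^\varphi_{i,k}$ of $\varphi_{i,k}$ and $\mathsf{ct}^y_{i,k+1}$ of $y_{i,k+1}\mathbf 1$ to the center. The center receives the switching keys and encodes an initial estimate as $\mathsf{ct}^\theta_0$.
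2. For $k=0,\dots,K$, the center computes
$$\mathsf{ct}_{i,k}=\mathsf{Mult}\big(\mathsf{ct}^\varphi_{i,k},\ \mathsf{ct}^y_{i,k+1}-\mathsf{Dot}(\mathsf{ct}^\theta_k,\mathsf{ct}^\varphi_{i,k})\big),$$
$$\mathsf{ct}^\theta_{k+1}=\mathsf{ct}^\theta_k+\alpha_K\Big(\mathsf{ct}_{i_0,k}+\sum_{i\ne i_0}\mathsf{ReEnc}_{i\to i_0}(\mathsf{ct}_{i,k})\Big).$$
3. Sensor $i_0$ decrypts and decodes $\mathsf{ct}^\theta_{K+1}$.

### 3.2 Security analysis

In this subsection only, $N$ is the security parameter and tends to infinity.

**Assumption 1.** Let the secret $\mathsf s$ have the distribution of either $\mathsf s$ or $\mathsf v$ in Section 2.1. Polynomially many pairs $(\mathsf a,-\mathsf{as}+\mathsf e)$, with $\mathsf a$ uniform and $\mathsf e$ an untruncated discrete Gaussian, cannot be distinguished from uniform pairs in quantum polynomial time, except with negligible advantage.

**Theorem 1.** Suppose that Assumption 1 holds and $\Gamma\ge\sqrt2\,\sigma\ln N$. Then the encryption in Algorithm 1 is indistinguishable under chosen-plaintext attack. That is, given $\mathsf{pk}_{i_0}$ and an encryption of one of two plaintexts of its choice, the adversary identifies the plaintext with probability at most $\frac12$ plus a negligible function of $N$.

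**Proof.** See Appendix A. ∎

**Remark 1.** The adversary may generate the colluders' keys and apply any efficient post-processing. As in Definition 1 of Chen et al. (2025), the experiment does not supply the honest sensor's switching keys or the decrypted output. Releasing decryptions calls for a stronger security notion (Li and Micciancio, 2021).

### 3.3 Convergence analysis

From now on $N$, $\sigma$ and $\Gamma$ are fixed, with $N\ge2(p+q)$. The constants in the following assumptions do not depend on $K$.

**Assumption 2.** The polynomial $1-a_1\zeta-\dots-a_p\zeta^p$ has no zero with $|\zeta|\le1$.

**Assumption 3.** The inputs and initial outputs satisfy $|u_{i,k}|\le L$ and $|y_{i,0}|\le L$.

**Assumption 4.** The noises are independent and identically distributed, with $\mathbb Ew_{i,k}=0$ and $|w_{i,k}|\le L$. Each $w_{i,k+1}$ is independent of the data up to time $k$, and the cryptographic randomness is independent of the data.

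**Assumption 5.** Let $A_k=\sum_i\varphi_{i,k}\varphi_{i,k}^\top$. There are $\varpi>0$ and an integer $t\ge1$ such that, almost surely,
$$A_k+\dots+A_{k+t-1}\ge t\varpi I,\qquad 0\le k\le K-t+1 .$$

**Assumption 6.** The parameters are $\alpha_K=c_1(K+1)^{-p_1}$, $\Delta_K=\lfloor c_3(K+1)^{p_3}\rfloor$ and $\mathfrak q_K=\mathfrak q_{1,K}\Delta_K^d$, where
$$c_1>0,\quad c_3\ge1,\quad 0<p_1<1,\quad 4p_3\ge p_1,\quad d\ge1,\quad \mathfrak q_{1,K}\ge\Delta_K,\quad \mathfrak p_K\ge\mathfrak q_K .$$

**Remark 2.** Assumptions 2–5 are those of Chen et al. (2025). We have written out the initial bound and the independence conventions that their proofs use. Their Assumption 6 implies ours. In particular, $\mathfrak p_K\ge\mathfrak q_K$ because $\mathfrak p_K$ is there the integer part of a number that is at least the integer $\mathfrak q_K$.

*Plaintext model.* Chen et al. (2025) analyze Algorithm 1 through an auxiliary plaintext sequence. We adopt the conventions implicit in that passage:

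- The operations in Step 2 are available at every iteration and act on plaintexts as described. Level consumption and key compatibility are not modeled.
- Multiplication by $\alpha_K$ is exact, and vectors are restricted to the $p+q$ slots carrying data.
- The plaintext of the estimate is computed without modular reduction, and decryption returns it modulo $\mathfrak q_K$. *Overflow* means that this reduction changes it at some iteration.

Write $\alpha=\alpha_K$ and $\varepsilon=1/\Delta_K$. Let $\hat\theta_0$ be the decoded initial estimate. By (1), Step 2 decodes to the following recursion in $\mathbb C^{p+q}$:
$$\hat\theta_{k+1}=\hat\theta_k+\alpha\sum_i\Big[\tilde\varphi_{i,k}\odot\big((y_{i,k+1}-\tilde\varphi_{i,k}^\top\hat\theta_k)\mathbf 1+g_{i,k}\big)+r_{i,k}\Big],\qquad \tilde\varphi_{i,k}=\varphi_{i,k}+f_{i,k}. \tag{4}$$
Here $f_{i,k}$ is the decoded error from encoding and encrypting $\varphi_{i,k}$. The vector $g_{i,k}$ is the corresponding error for $y_{i,k+1}\mathbf 1$, minus the error of $\mathsf{Dot}$. The vector $r_{i,k}$ collects the errors of the outer $\mathsf{Mult}$ and of $\mathsf{ReEnc}$.

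Substituting the system equation shows that $x_k=\hat\theta_k-\theta$ satisfies
$$x_{k+1}=(I-\alpha B_k)x_k+\alpha\xi_k, \tag{5}$$
where
$$B_k=\sum_i\tilde\varphi_{i,k}\tilde\varphi_{i,k}^\top,\qquad \xi_k=\sum_i\Big[\tilde\varphi_{i,k}\odot\big((w_{i,k+1}-f_{i,k}^\top\theta)\mathbf 1+g_{i,k}\big)+r_{i,k}\Big].$$

Let $\mathcal F_k$ be generated by the keys, $\hat\theta_0$, the data up to time $k$, and the random choices of iterations $0,\dots,k-1$. The encoding and encryption of $\varphi_{i,k}$ and $y_{i,k+1}$ count as part of iteration $k$. The first lemma contains everything we need about the cryptosystem.

**Lemma 1.** Under Assumptions 2–4 and 6, $\xi_k$ is $\mathcal F_{k+1}$-measurable, and
$$A_k=O(1),\qquad B_k=A_k+O(\varepsilon),\qquad \xi_k=O(1),\qquad \mathbb E(\xi_k\mid\mathcal F_k)=O(\varepsilon^2). \tag{6}$$

**Proof.** See Appendix B. ∎

The second lemma is deterministic. It compares $x_k$ with the averaged noise
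$$z_0=0,\qquad z_{k+1}=(1-\alpha)z_k+\alpha\xi_k. \tag{7}$$

**Lemma 2.** Suppose that Assumptions 5 and 6, the recursion (5), and the first two bounds in (6) hold. Put $\gamma=e^{-\varpi\alpha/2}$. Then, for all sufficiently large $K$ and $0\le k\le K+1$,
$$\|x_k\|\le2\gamma^k\|x_0\|+\|z_k\|+C\alpha\sum_{l<k}\gamma^{k-1-l}\|z_l\|. \tag{8}$$

**Proof.** See Appendix C. ∎

The two lemmas give the main theorem.

**Theorem 2.** Under Assumptions 2–6 and the plaintext model, there are constants $C$ and $K_0$ with the following property. For $K\ge K_0$, almost surely no overflow occurs, and
$$\mathbb E\|\hat\theta_k-\theta\|^2\le C\big(e^{-\varpi\alpha_Kk}+\alpha_K+\Delta_K^{-4}\big),\qquad 0\le k\le K+1. \tag{9}$$
Consequently, the output of Algorithm 1 converges to $\theta$ in mean square as $K\to\infty$, with mean square error $O((K+1)^{-p_1})$.

**Proof.** See Appendix D. ∎

**Remark 3.** The weights in (7) are deterministic, so the centered terms of $z_k$ are orthogonal. All dependence between the regressors and the noise is handled pathwise by (8). The constants $C$ and $K_0$ depend on the system and on the fixed parameters, including $N$ and $\Gamma$. The explicit finite-horizon overflow criterion in Lemma 3 of Chen et al. (2025) is neither needed nor reproved.

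Equation (7) of Chen et al. (2025) scales the errors differently from (4). It attaches the rescaling factor $\varepsilon$ to the data errors, and not to the multiplication and re-encryption errors. With the indices of the summands suppressed, it reads
$$\hat\theta_{k+1}=\big(I-\alpha(A_k+M_k)\big)\hat\theta_k+\alpha S_k, \tag{10}$$
$$M_k=\varepsilon\sum_i\big[\varphi(f+\breve r)^\top+f(\varphi+f+\breve r)^\top\big],\qquad S_k=\sum_i\varphi y+\varepsilon\sum_i\big[\varphi\breve g+f(y+\breve g)\big]+\eta_k .$$
Here $y=y_{i,k+1}$, $\breve g$ is its encoding and encryption error, and $\breve r$ is the decoded rotation error. The vector $\eta_k$ is the sum of the decoded rescaling, multiplication and re-encryption errors.

Their proof takes $\eta_k$ to be conditionally centered (Appendix E, Step 1). In particular, it takes
$$\mathbb E(\eta_k\mid\mathcal F_k')=0, \tag{11}$$
where $\mathcal F'_k$ is generated by the data and estimates up to time $k$. Our proof covers this formulation as well.

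**Corollary 1.** Under Assumptions 2–6 and (11), the conclusions of Theorem 2 hold with (10) in place of (4). Without (11), the overflow statement remains true, and (9) holds with $\Delta_K^{-2}$ in place of $\Delta_K^{-4}$.

**Proof.** By Step 1 of Appendix B, the errors $f,\breve g,\breve r,\eta_k$ are $O(\varepsilon)$ and the data are $O(1)$. Hence (5) holds with
$$B_k=A_k+M_k=A_k+O(\varepsilon^2),\qquad \xi_k=S_k-B_k\theta=\sum_i\varphi_{i,k}w_{i,k+1}+\eta_k+O(\varepsilon^2).$$
Replace $B_k$ and $\xi_k$ by their conditional expectations given $\mathcal F'_{k+1}$. This preserves (5), since $x_k$ and $x_{k+1}$ are $\mathcal F'_{k+1}$-measurable. By (11), the conclusions of Lemma 1 now hold for the filtration $(\mathcal F'_k)$, so Appendix D applies unchanged. Without (11), the last bound in (6) is $O(\varepsilon)$, and the same proof gives the second claim. ∎

**Remark 4.** We do not derive (11) from the sampling rules, because the polynomial $\mathsf e^*$ in (3) is fixed throughout a run. Theorem 2 does not need (11). In the operations of Algorithm 1, the terms containing $\mathsf e^*$ are $O(\varepsilon^2)$ on every sample path.

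## 4 Example

Take $p_1=0.6$, $p_3=0.2$ and $\mathfrak p_K=\mathfrak q_K$, as in the experiment of Chen et al. (2025), and any system satisfying Assumptions 2–5. At $k=K+1$, the three terms of (9) have orders
$$e^{-\varpi c_1(K+1)^{0.4}},\qquad (K+1)^{-0.6},\qquad (K+1)^{-0.8}.$$
The cryptographic bias is therefore of lower order than the noise term, and $p_3=0.15$ would give the same rate. Using only the size $O(\varepsilon)$ of the errors would give $(K+1)^{-0.4}$, which is why Lemma 1 also records their conditional mean.

## 5 Conclusion

In the plaintext model, the convergence theorem for Algorithm 1 follows from one pathwise comparison with an averaged noise sequence. The comparison excludes overflow for large horizons and gives the mean square rate under weaker parameter conditions. Extending it to an implementation with ciphertext refreshing and inexact step-size multiplication would require bounds on those additional errors.

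## Appendix A. Proof of Theorem 1

**Step 1.** We remove the truncation. Let $j_0$ be the least integer exceeding $\Gamma$. Since $(j_0+j)^2\ge\Gamma^2+j^2$ for $j\ge0$, an untruncated coefficient lies outside $[-\Gamma,\Gamma]$ with probability
$$\frac{2\sum_{j\ge0}e^{-(j_0+j)^2/(2\sigma^2)}}{\sum_{j\in\mathbb Z}e^{-j^2/(2\sigma^2)}}\le2e^{-\Gamma^2/(2\sigma^2)}\le2N^{-\ln N}.$$
The truncated experiment is the untruncated one conditioned on all $3N$ coefficients of $\mathsf e,\mathsf e_1,\mathsf e_2$ lying in this interval. The two success probabilities therefore differ by at most $6N^{1-\ln N}$, which is negligible.

**Step 2.** We apply the standard hybrid argument (Lyubashevsky et al., 2013) to the untruncated experiment. By Assumption 1, the public key may be replaced by a uniform pair $(\mathsf b,\mathsf a)$. Then $(\mathsf b,\mathsf{vb}+\mathsf e_1)$ and $(\mathsf a,\mathsf{va}+\mathsf e_2)$ are two samples with secret $-\mathsf v$, which has the same distribution as $\mathsf v$. Their second entries may thus be replaced by independent uniform elements. The ciphertext is now independent of the plaintext, so the success probability is $\frac12$. Each replacement changed it negligibly. ∎

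## Appendix B. Proof of Lemma 1

**Step 1.** We bound the data and the individual errors. By Assumption 2, the power series of $(1-a_1\zeta-\dots-a_p\zeta^p)^{-1}$ has absolutely summable coefficients. The output is their convolution with a sequence that is bounded by Assumptions 3 and 4. Hence $y_{i,k}$, $\varphi_{i,k}$ and $A_k$ are $O(1)$.

Let $\mathcal G_k$ be generated by $\mathcal F_k$ and $w_{1,k+1},\dots,w_{n,k+1}$. The errors made in iteration $k$ are of two kinds.

*Fresh errors.* These are the encoding errors, the term $\mathsf{ve}+\mathsf e_1+\mathsf e_2\mathsf s$ in (2), and the rounding terms $\langle\rho,\mathsf{sk}\rangle$. They have bounded coefficients, so they decode to $O(\varepsilon)$ by (1). With the keys fixed, each is linear in newly drawn variables whose mean is zero given $\mathcal G_k$ and the earlier choices of the iteration. Its conditional mean given $\mathcal G_k$ is therefore zero.

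*Key errors.* These are the terms $\mathfrak p_K^{-1}\mathsf c\,\mathsf e^*$ in (3). They are $O(\|\mathsf c\|/\mathfrak p_K)$, hence always $O(1)$, and decode to $O(\varepsilon)$. In Algorithm 1 each gains a further factor $\varepsilon$:

- Inside $\mathsf{Mult}$, the subsequent rescaling divides the term by $\Delta_K$.
- In a rotation or in $\mathsf{ReEnc}$, the polynomial $\mathsf c$ comes from a rescaled product. Its coefficients have magnitude at most $\mathfrak q_K/(2\Delta_K)+1=O(\varepsilon\mathfrak p_K)$.

Thus every key error contributes $O(\varepsilon^2)$ after decoding.

**Step 2.** We prove (6). Each of $f_{i,k},g_{i,k},r_{i,k}$ is obtained from a fixed number of these errors by deterministic bounded linear maps. Each is therefore $O(\varepsilon)$, with conditional mean $O(\varepsilon^2)$ given $\mathcal G_k$. In particular, $B_k=A_k+O(\varepsilon)$ and $\xi_k=O(1)$.

Expanding $\xi_k$ gives
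$$\xi_k=\sum_i\varphi_{i,k}w_{i,k+1}+\sum_i\big[w_{i,k+1}f_{i,k}-\varphi_{i,k}f_{i,k}^\top\theta+\varphi_{i,k}\odot g_{i,k}+r_{i,k}\big]+O(\varepsilon^2).$$
The first sum has mean zero given $\mathcal F_k$, by Assumption 4. The second is linear in $f,g,r$ with bounded $\mathcal G_k$-measurable coefficients. Its mean given $\mathcal G_k$, and hence given $\mathcal F_k$, is $O(\varepsilon^2)$. Finally, every term in the definition of $\xi_k$ is $\mathcal F_{k+1}$-measurable. ∎

## Appendix C. Proof of Lemma 2

**Step 1.** We bound $\Phi_{k,l}=(I-\alpha B_{k-1})\cdots(I-\alpha B_l)$, with $\Phi_{l,l}=I$. Since $t$ is fixed, multiplying out one window gives
$$\Phi_{l+t,l}=I-\alpha(A_l+\dots+A_{l+t-1})+O\big(\alpha(\varepsilon+\alpha)\big).$$
Both $\alpha$ and $\varepsilon$ tend to zero as $K\to\infty$. For large $K$, Assumption 5 therefore places the eigenvalues of the real symmetric matrix $\alpha(A_l+\dots+A_{l+t-1})$ in $[t\varpi\alpha,1]$, and the remainder has norm at most $t\varpi\alpha/2$. Thus
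$$\|\Phi_{l+t,l}\|\le1-t\varpi\alpha/2\le\gamma^t .$$
A product of $j<t$ factors has norm at most $(1+C\alpha)^j\le2\gamma^j$ for large $K$. Splitting into full windows and one shorter product yields
$$\|\Phi_{k,l}\|\le2\gamma^{k-l},\qquad 0\le l\le k\le K+1. \tag{C.1}$$

**Step 2.** Subtracting (7) from (5) cancels the noise:
$$x_{k+1}-z_{k+1}=(I-\alpha B_k)(x_k-z_k)+\alpha(I-B_k)z_k .$$
Since $z_0=0$, it follows that
$$x_k=\Phi_{k,0}x_0+z_k+\alpha\sum_{l<k}\Phi_{k,l+1}(I-B_l)z_l .$$
Now (C.1) and $B_l=O(1)$ give (8). ∎

## Appendix D. Proof of Theorem 2

Take $K$ large enough that Lemma 2 applies and $\alpha\le\min\{1,2/\varpi\}$. Then $\alpha\sum_{j\ge0}\gamma^j\le4/\varpi$. By (7),
$$z_k=\sum_{l<k}\omega_l\xi_l,\qquad \omega_l=\alpha(1-\alpha)^{k-1-l},\qquad \sum_{l<k}\omega_l\le1,\qquad \sum_{l<k}\omega_l^2\le\alpha .$$

**Step 1.** We read (8) in $L^\infty$. Since $\xi_l=O(1)$, we have $z_k=O(1)$. As $x_0=O(1)$, (8) gives $\hat\theta_k=O(1)$. By (1), the plaintext of $\hat\theta_k$ has coefficients $O(\Delta_K)$. But $\mathfrak q_K\ge\Delta_K^2$ and $\Delta_K\to\infty$. So there is no overflow for $K$ beyond some $K_0$, and the output is then $\hat\theta_{K+1}$.

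**Step 2.** We read (8) in $L^2$. By Lemma 1, the vectors $\xi_l-\mathbb E(\xi_l\mid\mathcal F_l)$ are bounded martingale differences, hence orthogonal, and $\mathbb E(\xi_l\mid\mathcal F_l)=O(\varepsilon^2)$. Therefore
$$\|z_k\|_{L^2}\le C\Big(\sum_{l<k}\omega_l^2\Big)^{1/2}+C\varepsilon^2\sum_{l<k}\omega_l\le C(\sqrt\alpha+\varepsilon^2).$$
Minkowski's inequality applied to (8) gives
$$\|x_k\|_{L^2}\le C(\gamma^k+\sqrt\alpha+\varepsilon^2),$$
which proves (9).

At $k=K+1$, the first term of (9) is $\exp(-\varpi c_1(K+1)^{1-p_1})$, which decays faster than every power of $K$. Also $\Delta_K^{-4}\le16(K+1)^{-4p_3}\le16(K+1)^{-p_1}$. This proves the rate for $K\ge K_0$. For each of the finitely many smaller horizons, the output is decoded from a finite ring and is bounded, so enlarging the constant covers them too. ∎

## References

Adamek, J., Binfet, P., Schlüter, N., Schulze Darup, M. (2024). Encrypted system identification as-a-service via reliable encrypted matrix inversion. *IEEE Conference on Decision and Control*.

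Ajalloeian, A., Stich, S. U. (2020). On the convergence of SGD with biased gradients. arXiv:2008.00051.

Anderson, B. D. O., et al. (1986). *Stability of Adaptive Systems: Passivity and Averaging Analysis*. MIT Press.

Ayli, A., Harris, K., Fahs, J., Assaad, M. (2026). Privacy-enhanced zero-order federated learning via xMK-CKKS over wireless channels. arXiv:2605.30123.

Chen, J., Zhang, J.-F., Wang, J. (2025). CKKS cryptosystem-based secure parameter identification for multi-participant ARX systems. arXiv:2511.14267, version 3.

Cheon, J. H., Kim, A., Kim, M., Song, Y. (2017). Homomorphic encryption for arithmetic of approximate numbers. *ASIACRYPT 2017*.

Gao, M., Zheng, H. (2025). A critique on average-case noise analysis in RLWE-based homomorphic encryption. Cryptology ePrint Archive, 2025/1036.

Kim, A., Papadimitriou, A., Polyakov, Y. (2022). Approximate homomorphic encryption with reduced approximation error. *CT-RSA 2022*.

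Li, B., Micciancio, D. (2021). On the security of homomorphic encryption on approximate numbers. *EUROCRYPT 2021*.

Ljung, L. (1978). Strong convergence of a stochastic approximation algorithm. *Annals of Statistics*, 6(3), 680–696.

Lyubashevsky, V., Peikert, C., Regev, O. (2013). On ideal lattices and learning with errors over rings. *Journal of the ACM*, 60(6).

Mitra, A. (2024). A simple finite-time analysis of TD learning with linear function approximation. arXiv:2403.02476.

Srikant, R., Ying, L. (2019). Finite-time error bounds for linear stochastic approximation and TD learning. *Conference on Learning Theory*.

Tan, J., Wang, J., Zhang, J.-F. (2023). Cooperative secure parameter identification of multi-participant ARX systems: a threshold Paillier cryptosystem-based least-squares identification algorithm. *Scientia Sinica Informationis*, 53.

Tsitsiklis, J. N. (1994). Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 16, 185–202.

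Wainwright, M. J. (2019). Stochastic approximation with cone-contractive operators: sharp $\ell_\infty$-bounds for Q-learning. arXiv:1905.06265.
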